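# Distribution-Free Learning from Two Populations of Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the population learning model of Kearns and Seung, each of many agents sees a few random examples and publishes only a consistent member of the target class. We show that every finite class $\mathcal F$ of VC dimension $d$ can be learned to any accuracy $\epsilon$ from such hypotheses, even when neither the agents nor the learner know the input distribution. The result requires agents of two kinds, with the learner told which kind produced each hypothesis. The number of examples per agent is bounded in terms of $d$ alone, and for fixed $d$ the population size is polynomial in $1/\epsilon$ and $\log|\mathcal F|$. One kind of agent runs the Gibbs algorithm, which by itself can require a population linear in $|\mathcal F|$. The other runs an algorithm that we construct. If the learner, but not the agents, knows the distribution, then one of the two kinds, chosen according to $|\mathcal F|$ and $\epsilon$, suffices, and the population bound is independent of $|\mathcal F|$. We make no claim of computational efficiency.

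**Keywords:** computational learning theory, population learning, distribution-free learning, VC dimension

## 1. Introduction

Suppose that many agents each draw a small sample of one target function, fit a hypothesis to it, and discard the data. Kearns and Seung (1995) asked when the surviving hypotheses can be combined into an arbitrarily accurate one. The agent sample size $m$ must stay fixed as the desired error $\epsilon$ shrinks, and only the number of agents may grow. They sought general conditions on $m$ under which polynomially many agents suffice, and left this problem open.

Two lines of earlier work are relevant. The first concerns the model itself. Kearns and Seung took the input distribution to be known, and proved polynomial bounds for initial intervals, for conjunctions, and for perceptrons under spherical symmetry. Nakamura, Takeuchi and Abe (1998) introduced a distribution-free version, again with constant $m$. By matching agent algorithms to combining rules, they gave efficient learners for several simple classes. We know of no earlier distribution-free bound for general VC classes that is polynomial in the description length $\log|\mathcal F|$ of a hypothesis.

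The second line concerns communication in distributed learning (Balcan et al., 2012; Kane et al., 2019). There the parties may exchange examples, and an agent free to publish an example would make our problem trivial. Our agents must publish a member of $\mathcal F$ that fits their data. A single example can take many times more bits to describe than a member of $\mathcal F$, and consistency may leave an agent with almost no choice.

We show that these restrictions can be overcome for every finite class, with $m$ bounded in terms of the VC dimension. We relax the model in one respect: the learner may draw from two populations that use different agent algorithms.

### 1.1. Overview of Results

Section 2 defines the model. Section 3 shows that the Gibbs algorithm alone is not enough. For every fixed $m$, there are classes of VC dimension at most three for which a fixed accuracy requires $\Omega(|\mathcal F|)$ Gibbs hypotheses.

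Section 4 proves the main result, Theorem 2. For every finite class of VC dimension $d$ we construct a second agent algorithm, the *reporter*, which depends only on the class. With $m$ bounded in terms of $d$,

$$C\left(\frac{\log|\mathcal F|}{\epsilon}\right)^{C}\log\frac2\delta$$

Gibbs agents and reporters suffice for every target and every distribution, where $C$ depends only on $d$.

The proof starts from the set of inputs on which a bad candidate errs. We find a part of this set, not too small, whose examples allow the candidate to be exposed. If these examples leave small version spaces, the Gibbs agents expose it. Otherwise, the reporters holding them nearly agree on a summary of their data, and their version spaces are large enough to transmit it.

Section 5 returns to a single population and a learner that knows the distribution. For each $\epsilon$, one of our two algorithms has a polynomially large separation function under all distributions at once, with no dependence on $|\mathcal F|$. Section 6 lists open problems.

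## 2. The Distribution-Free Model

Let $\mathcal F$ be a class of $N\ge2$ distinct $\{0,1\}$-valued functions on $X$. Merging inputs that $\mathcal F$ does not distinguish, we may assume that $X$ is finite. An *example* is a pair $z=(x,y)$, and $VS(z)=\{h\in\mathcal F:h(x)=y\}$. A *sample* $S$ is a sequence of $m$ examples, and its *version space* is $VS(S)=\bigcap_{z\in S}VS(z)$.

An *agent algorithm* $A$ is a randomized map that takes a sample $S$ with nonempty version space to a member of $VS(S)$. For a target $f\in\mathcal F$ and a distribution $D$ on $X$, the oracle $POP_A(f,D)$ draws $m$ independent inputs from $D$, labels them by $f$, and returns the output of $A$.

A *distribution-free population learner* knows $\mathcal F$, $m$, $\epsilon$, $\delta$ and the agent algorithms. It receives no examples, labeled or unlabeled. For every $f$ and $D$, it must output, with probability at least $1-\delta$, some $\hat f\in\mathcal F$ with $D[f\Delta\hat f]\le\epsilon$. Its *population size* is its number of oracle calls.

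Our main theorem uses two oracles. Up to a constant factor in population size, this amounts to using identical agents that each toss one fair coin in public before seeing any data. The coin carries no information about $f$ or $D$.

We write $V(\cdot,\cdot)$ for variation distance. Logarithms are to base two.

## 3. An Illustrative Example: Gibbs Agents Alone

The *Gibbs algorithm* outputs a uniformly random member of $VS(S)$. Let $q$ be its output distribution. Since $f\in VS(S)$ always, every $g\in\mathcal F$ satisfies

$$q[f]-q[g]=\mathbf E\left[\frac{\mathbf 1\{g\notin VS(S)\}}{|VS(S)|}\right]\ \ge\ \frac{D[f\Delta g]}{N}.\tag{1}$$

So the target is a most probable output under every distribution. Choosing the most frequent hypothesis therefore succeeds with a population polynomial in $N$ and $1/\epsilon$. The polynomial dependence on $N$ cannot be avoided.

**THEOREM 1.** *For all $m,M\ge1$ there is a class of VC dimension at most $3$ and size $2(m+1)M+2$ with the following property. A distribution-free learner that uses only Gibbs agents, and achieves error less than $1/(11m^2)$ with probability at least $2/3$, needs a population of at least $M/12$.*

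**Proof:** The inputs are a point $x$, points $y_{b,i}$ for $b\in\{0,1\}$ and $1\le i\le m+1$, and points $w_1,\dots,w_M$. The function $f_b$ has value $b$ at $x$ and is zero elsewhere. The function $h_{b,i,t}$ agrees with $f_b$ except that it equals 1 at $y_{b,i}$ and $w_t$. We call $b$ the *type* of these functions. No function has more than three positive inputs, so the VC dimension is at most 3.

Let $\epsilon=1/(11m^2)$ and let the target be $f_b$. Put mass $\epsilon$ on $x$, spread mass $s$ evenly over the points $y_{b,i}$, and spread the remainder evenly over the points $y_{1-b,i}$. Let $u(s)$ be the probability that a Gibbs hypothesis has type $b$.

If $s=0$, no function of type $b$ is ever eliminated, so $u(0)\ge1/2$. If $s=1-\epsilon$, a sample that misses $x$ eliminates at least $M$ functions of type $b$ and none of the other type. Hence

$$u(1-\epsilon)\le m\epsilon+\frac{mM+1}{(2m+1)M+2}\le\frac1{11m}+\frac12-\frac1{4m+6}<\frac12 .$$

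By continuity, some $s$ gives $u(s)=1/2$. By symmetry, the same $s$ works for both values of $b$.

Every version space has at least $M$ members, so $f_0$ and $f_1$ together are output with probability at most $2/M$. Within each type, the functions $h_{b,i,t}$ are equally likely. For either target, then, $q$ is within $2/M$ of the uniform distribution on all the $h_{b,i,t}$. The two laws of a population of size $\ell$ are thus within $4\ell/M$ of each other. The learner must label $x$ correctly with probability at least $2/3$ in both cases, so $4\ell/M\ge1/3$. □

### 3.1. Remarks on the Example

By (1), Gibbs agents are ineffective only when the samples that refute a candidate leave large version spaces. A large version space, however, gives an agent many outputs to choose from, and the choice can carry a message.

The message may be much shorter than an example. Let $\mathcal F$ be the points of a large finite plane, and let the inputs be graphs of polynomials of degree less than $s$, labeled 1 by the points lying on them. A positive example takes $s$ field elements to describe, while a choice of consistent hypothesis conveys only one. If all agents hold the same curve, the learner can still interpolate it from their outputs. If an agent holds two different positive curves, its version space has fewer than $s$ members and (1) is effective. Our proof reduces an arbitrary VC class to approximate versions of these two cases.

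## 4. Development of the General Result

### 4.1. Tools and Parameters

Let $d\ge1$ bound the VC dimension of $\mathcal F$. Let $d^*\ge1$ bound its dual VC dimension, which is the VC dimension of the family of sets $\{h:h(x)=1\}$, $x\in X$. We take $d^*<2^{d+1}$, as is always possible (Assouad, 1983). The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences.

For a distribution $P$ on examples, let $a_P(h)=\Pr_{z\sim P}[h\in VS(z)]$ be the accuracy of $h$. For a sequence $S$ of examples, $a_S$ is the corresponding empirical accuracy. We write $\|\cdot\|$ for the maximum norm over $\mathcal F$, and define

$$B(P)=\{h\in\mathcal F:\ a_P(h)>1/8\}.$$

Call $P$ *realizable* if $a_P(f)=1$ for some $f\in\mathcal F$. In that case $B(P)$ is nonempty.

We use three standard facts.

- **(F1)** On any $n\ge2$ members of $\mathcal F$, the sets $VS(z)$ have at most $2(n+1)^{d^*}\le n^{3d^*}$ distinct traces (Sauer, 1972).
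- **(F2)** There is an absolute constant $c_0$ with the following property. For any $P$ and $0<\eta<1$, a sequence $S$ of at least $c_0d/\eta^2$ independent examples satisfies $\|a_S-a_P\|\le\eta$ with probability at least $3/4$ (Talagrand, 1994).
- **(F3)** Under any probability measure, a family of sets of VC dimension at most $v$ has an $\eta$-cover of size at most $e(v+1)(2e/\eta)^v$ (Haussler, 1995).

Set

$$k=\lceil64c_0d\rceil,\qquad L=36d^*k,\qquad \beta=\frac1{16L},\qquad m=\left\lceil\frac{4c_0d}{\beta^2}\right\rceil .$$

Thus $k\le m=O(d^3d^{*2})$. Our constructions depend on an example $z$ only through $VS(z)$, so by (F1) there are at most $N^{3d^*m}$ samples to consider. Let $\lambda$ be the least integer such that

$$N^{3d^*m}\,(L+N+1)\,(3/4)^\lambda<1.\tag{2}$$

Then $3d^*m\log N<\lambda\le C\log N$.

### 4.2. Finding Agents with Enough Choices

The length of an agent's message is limited by $|VS(S)|$. The length it needs will be governed by $|B(P)|$, which may be far larger. The first lemma makes the two comparable by restricting the distribution.

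**LEMMA 1.**

*(a) Let $B\subseteq\mathcal F$ be nonempty, and suppose $P$ gives probability at least $1/16$ to the examples with $|VS(z)\cap B|\ge|B|/16$. Then there is a set $E$ with $P[E]\ge c$ such that $|VS(S)|\ge|B|/32$ for all $S\in E^m$.*

*(b) For every realizable $P_0$ there is a set $E$ with $P_0[E]\ge c(\log N)^{-C}$ such that, for $P=P_0[\,\cdot\mid E]$,*

$$|VS(S)|\ge\frac{\sqrt{|B(P)|}}{32}\qquad\text{for all }S\in E^m .$$

**Proof:** (a) Apply (F3) to the dual family under the uniform measure on $B$, once for each label. This divides the examples into at most $C$ groups such that any $z,z'$ in the same group satisfy

$$|(VS(z)\,\Delta\, VS(z'))\cap B|\le\frac{|B|}{32m}.$$

Discard the examples with $|VS(z)\cap B|<|B|/16$, and let $E$ be the most probable remaining group. Then $P[E]\ge1/(16C)$. The first example of any $S\in E^m$ retains at least $|B|/16$ members of $B$, and each later example removes at most $|B|/(32m)$ of them.

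(b) Given $P_t$, put $n_t=|B(P_t)|$. The mean of $|VS(z)\cap B(P_t)|/n_t$ under $P_t$ exceeds $1/8$, so this ratio is at least $1/16$ with probability at least $1/16$. Part (a) gives a set $E_{t+1}$, which we may take inside the support of $P_t$. Put $P_{t+1}=P_t[\,\cdot\mid E_{t+1}]$. Every sample from $E_{t+1}$ has a version space of size at least $n_t/32$.

If $n_{t+1}\le n_t^2$, stop and take $E=E_{t+1}$. If the first $t$ steps all fail to stop, then $n_t\ge2^{2^{t-1}}$. So there are at most $2+\log\log N$ steps, and each retains at least a fraction $c$ of the probability. □

### 4.3. Getting the Agents to Agree

For a sequence $T$ of $k$ examples, call $G_T=\{h:a_T(h)>1/2\}$ a *summary*. There are at most $N^{3d^*k}\le2^\lambda$ summaries. We want agents with independent samples from the same distribution to choose their summaries from a short common list.

We take the first acceptable object in a random order, with a threshold of acceptability at which the number of acceptable objects grows slowly. The random order is the min-wise hashing of Broder (1997). A similar use of orders and thresholds appears in the replicable learner for finite classes of Bun et al. (2023). Here it is important that the list size is controlled by $|B(P)|$, with only a logarithmic dependence on $N$.

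For $0\le i\le 2L$, define

$$R_i(S)=\{G_T:\ \|a_T-a_S\|\le1/8+i\beta\}.$$

These families increase with $i$. They are nonempty, by (F2) applied to the empirical distribution of $S$. Given an order on the summaries and an index $1\le i\le L$, define:

- $\Gamma(S,i)$, the first member of $R_{2i-1}(S)$;
- $\mathcal L(S,i)$, the set of members of $R_{2i}(S)$ that come no later than the first member of $R_{2i-2}(S)$.

We call the sets $\mathcal L(S,i)$ *lists*. All the tolerances are at most $1/4$, so

$$VS(S)\subseteq\Gamma(S,i).\tag{3}$$

**LEMMA 2.** *The order can be chosen so that for every realizable $P$ there are an index $i$ and a list $\mathcal L$ such that:*

*(a) every member of $\mathcal L$ is a subset of $B(P)$;*

*(b) $|\mathcal L|\le2\lambda|B(P)|^{1/12}$;*

*(c) $\Pr_{S\sim P^m}[\Gamma(S,i)\in\mathcal L]\ge3/4$.*

**Proof:** Choose the order uniformly at random. Fix $S$ and $i$, and let $\kappa=|R_{2i}(S)|/|R_{2i-2}(S)|$. For $|\mathcal L(S,i)|$ to exceed $\lceil\lambda\kappa\rceil$, the first $\lceil\lambda\kappa\rceil$ members of $R_{2i}(S)$ must all lie outside $R_{2i-2}(S)$. This has probability at most $e^{-\lambda}$. By (2), some order satisfies

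$$|\mathcal L(S,i)|\le2\lambda\,\frac{|R_{2i}(S)|}{|R_{2i-2}(S)|}\qquad\text{for all }S\text{ and }i.\tag{4}$$

Fix this order.

Given $P$, call a sample from its support *good* if $\|a_S-a_P\|\le\beta/2$. By (F2), a random sample is good with probability at least $3/4$. Fix one good sample $S_0$, and put $n=|B(P)|$.

If $\|a_T-a_{S_0}\|\le1/4$ and $h\in G_T$, then $a_P(h)>1/2-1/4-\beta/2>1/8$. So every member of $R_{2L}(S_0)$ is a subset of $B(P)$. It is therefore determined by the traces of $k$ examples on $B(P)$, and (F1) gives

$$|R_{2L}(S_0)|\le n^{3d^*k}.$$

This also holds when $n=1$, because each member contains the nonempty set $VS(S_0)$.

The product of the $L$ ratios $|R_{2i}(S_0)|/|R_{2i-2}(S_0)|$ is thus at most $n^{3d^*k}$, and one of them is at most $n^{1/12}$. Take this $i$ and $\mathcal L=\mathcal L(S_0,i)$. Then (a) holds, and (b) follows from (4).

Any good $S$ has $\|a_S-a_{S_0}\|\le\beta$, so

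$$R_{2i-2}(S_0)\subseteq R_{2i-1}(S)\subseteq R_{2i}(S_0).$$

The first member of the middle family therefore belongs to $\mathcal L$, which proves (c). □

### 4.4. Writing in a Version Space

We now attach messages to hypotheses so that every large version space contains every short message. Random assignment for this purpose comes from coding for memories with defective cells (Kuznetsov and Tsybakov, 1974).

There is a further difficulty. An agent with a small version space must still output something, and its output could be mistaken for a message. We handle this by letting each candidate target attend to only some of the hypotheses.

Give each $h\in\mathcal F$ a *level* $j(h)\ge0$ and a *position* $t(h)\in\mathbb Z_\lambda$. If $j(h)\ge1$, also give it a *symbol* $s(h)\in GF(2^{j(h)})^2$. Say that $g$ *hears* $h$ if

$$t(h)-t(g)\equiv u\pmod\lambda\quad\text{for some }u\in\{1,\dots,j(h)\}.$$

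In particular, nobody hears a hypothesis of level zero.

**LEMMA 3.** *The assignment can be made so that every nonempty version space $W$ has the following properties.*

*(a) Some member of $W$ is heard by no member of $W$.*

*(b) If $j\ge1$ and $|W|\ge2\lambda^28^j$, then every combination of a position and a symbol in $GF(2^j)^2$ occurs among the members of $W$ of level $j$.*

**Proof:** Make all choices independently. Use level $j$ with probability $2^{-j-1}$, and choose positions and symbols uniformly. Fix $W$.

Since $\sum_{j\ge1}2^{-j-1}(4/3)^j=1$, Markov's inequality gives

$$\Pr\Big[\,j(h)\ge1\text{ for all }h\in W,\ \text{ and }\sum_{h\in W}j(h)\ge\lambda\,\Big]\le(3/4)^\lambda .$$

Suppose this event does not occur. If $W$ has a member of level zero, then (a) holds. Otherwise the levels in $W$ sum to less than $\lambda$. If every member of $W$ were heard by a member of $W$, the hearing relation would contain a simple cycle, possibly a loop. The increments $u$ along this cycle would sum to a positive multiple of $\lambda$. But their sum is at most the sum of the levels, a contradiction. So (a) holds.

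For (b), a given combination at level $j$ is assigned to each $h$ with probability $1/(2\lambda8^j)$. It is absent from $W$ with probability at most $e^{-\lambda}$. The number of combinations required of $W$ is the sum of $\lambda4^j$ over the admissible $j$, which is at most $|W|\le N$.

A union bound over version spaces, using (2), completes the proof. □

Fix such an assignment. For real $v\ge16\lambda^2$, let $J(v)$ be the largest $j$ with $2\lambda^28^j\le v$. Then $J(v)\ge1$, and $J(v)<\lambda$ whenever $v\le N$.

Assign to the summaries distinct polynomials $p_G$ over $GF(2)$ of degree less than $\lambda$. As in a Reed–Solomon code, two of them agree at fewer than $\lambda$ points of any field $GF(2^j)$.

**The reporter.** Given $S$, let $W=VS(S)$.

- If $|W|<16\lambda^2$, output a member of $W$ that is heard by no member of $W$.
- Otherwise, put $j=J(|W|)$. Choose $i\in\{1,\dots,L\}$, $t\in\mathbb Z_\lambda$ and $\alpha\in GF(2^j)$ independently and uniformly. Output a member of $W$ with level $j$, position $t$ and symbol $(\alpha,p_{\Gamma(S,i)}(\alpha))$.

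By Lemma 3, this is a valid agent algorithm. It does not depend on $f$, $D$, $\epsilon$ or $\delta$.

### 4.5. Evidence Against a Candidate

Let $g\in\mathcal F$ and $v\ge16\lambda^2$. Let $\mathcal L$ be a list with at most $4\lambda v^{1/6}$ members, none of which contains $g$. Define

$$Z=\{h:\ g\text{ hears }h,\ \ j(h)\ge J(v),\ \ s(h)=(\alpha,p_G(\alpha))\text{ for some }\alpha\text{ and some }G\in\mathcal L\}.$$

We call $Z$ a *charge against $g$ at scale $v$*. Charges depend only on $\mathcal F$. A charge is determined by $g$, $\mathcal L$ and $J(v)$, so there are at most $N^C$ charges at scales $v\le N$.

**LEMMA 4.** *Let $Q$ be the distribution of $(x,f(x))$ for $x\sim D$, and let $r$ be the output distribution of the reporter.*

*(a) Every charge $Z$ against the target $f$ at scale $v$ has $r[Z]\le11\lambda^3v^{-1/6}$.*

*(b) Let $g$ misclassify every example in a set $E$ with $Q[E]>0$, and put $P=Q[\,\cdot\mid E]$. Suppose that*

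$$v\ge\max\Big\{16\lambda^2,\ \tfrac1{32}\sqrt{|B(P)|}\Big\}\qquad\text{and}\qquad\Pr_{S\sim P^m}\big[|VS(S)|\ge v\big]\ge\tfrac34 .$$

*Then some charge $Z$ against $g$ at scale $v$ has*

$$r[Z]\ge\frac{Q[E]^m\,J(v)}{2L\lambda}.$$

**Proof:** (a) Condition on $S$, and recall that $f\in VS(S)$. If $|VS(S)|<16\lambda^2$, then $f$ does not hear the output, so the output is outside $Z$.

Otherwise, condition also on $i$. By (3), $\Gamma(S,i)$ contains $f$, so it is not in the list $\mathcal L$ that defines $Z$. The output can lie in $Z$ only if its level is at least $J(v)$ and $p_{\Gamma(S,i)}(\alpha)=p_G(\alpha)$ for some $G\in\mathcal L$. This has probability at most

$$\lambda|\mathcal L|\,2^{-J(v)}\le4\lambda^2v^{1/6}\left(\frac{16\lambda^2}{v}\right)^{1/3}\le11\lambda^3v^{-1/6}.$$

(b) Take $i$ and $\mathcal L$ from Lemma 2 for $P$. Since $a_P(g)=0$, no member of $\mathcal L$ contains $g$. Also,

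$$|\mathcal L|\le2\lambda(32v)^{1/6}\le4\lambda v^{1/6}.$$

So $\mathcal L$ defines a charge $Z$ against $g$ at scale $v$.

The sample lies in $E^m$ with probability $Q[E]^m$, and it is then distributed as $P^m$. With conditional probability at least $1/2$, both $|VS(S)|\ge v$ and $\Gamma(S,i)\in\mathcal L$. The reporter then uses a level $j\ge J(v)$. It chooses the index $i$ with probability $1/L$, and independently chooses a position heard by $g$ with probability $j/\lambda$. When all these events occur, its output lies in $Z$. □

### 4.6. A General Upper Bound on Population Size

**THEOREM 2.** *Let $\mathcal F$ be a finite class of VC dimension at most $d$ and dual VC dimension at most $d^*<2^{d+1}$. For an agent sample size $m=O(d^3d^{*2})$, there is a distribution-free population learner for $\mathcal F$ that uses separate oracles for the Gibbs algorithm and the reporter. For all $0<\epsilon,\delta<1$, its population size is at most*

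$$C\left(\frac{\log|\mathcal F|}{\epsilon}\right)^{C}\log\frac2\delta ,$$

*where $C$ depends only on $d$. Neither agent algorithm depends on the target, the distribution, $\epsilon$ or $\delta$.*

**Proof:** With the constants of Lemma 1(b), put

$$\rho=c\,\epsilon(\log N)^{-C},\qquad\gamma=\frac{\rho^m}{2L\lambda},\qquad v_0=\left(\frac{44\lambda^3}{\gamma}\right)^6,\qquad\tau=\frac{\gamma}{8v_0}.$$

The learner calls each oracle $\lceil C\tau^{-2}\log(N/\delta)\rceil$ times and forms the empirical distributions $\hat q$ and $\hat r$. This is within the stated bound. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$|\hat q[h]-q[h]|\le\tau\qquad\text{and}\qquad|\hat r[Z]-r[Z]|\le\tau$$

for every $h\in\mathcal F$ and every charge $Z$ at a scale at most $N$. Assume that these inequalities hold.

The learner rejects $g\in\mathcal F$ if either of the following occurs:

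1. Some $h$ has $\hat q[h]>\hat q[g]+2\tau$.
2. Some charge $Z$ against $g$, at a scale $v$ with $v_0\le v\le N$, has $\hat r[Z]>\gamma/2$.

It outputs any function that is not rejected.

*The target is not rejected.* By (1), $q[h]\le q[f]$ for every $h$, so the first test does not reject $f$. By Lemma 4(a), a charge against $f$ at a scale $v\ge v_0$ has $r[Z]\le\gamma/4$. Hence $\hat r[Z]\le\gamma/2$, and the second test does not reject $f$.

*Every $g$ with $D[f\Delta g]>\epsilon$ is rejected.* Apply Lemma 1(b) to $Q$ conditioned on the examples that $g$ misclassifies. We obtain a set $E$ of such examples with $Q[E]\ge\rho$. Writing $P=Q[\,\cdot\mid E]$, every $S\in E^m$ has $|VS(S)|\ge\sqrt{|B(P)|}/32$.

Suppose first that $\Pr_{S\sim P^m}[|VS(S)|<v_0]>1/4$. Every sample in $E^m$ eliminates $g$, so (1) gives

$$q[f]-q[g]\ge\frac{\rho^m}{4v_0}\ge8\tau .$$

The first test then rejects $g$.

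Otherwise, put $v=\max\{v_0,\sqrt{|B(P)|}/32\}$. Under $P^m$ we have $|VS(S)|\ge v$ with probability at least $3/4$, and in particular $v\le N$. Lemma 4(b) gives a charge against $g$ at scale $v$ with $r[Z]\ge\gamma$. Then $\hat r[Z]>\gamma/2$, and the second test rejects $g$. □

The proof is unchanged if the Gibbs agents receive $m+1$ examples, since an extra example can only increase the expectation in (1). The theorem therefore also holds for a single agent algorithm that is run with two known sample sizes, $m$ and $m+1$.

## 5. Applications of the General Result

### 5.1. One Population When the Learner Knows the Distribution

Fix an agent algorithm and a distribution $D$, and let $q_f$ be the output distribution for target $f$. The separation function of Kearns and Seung is

$$\sigma_V(\epsilon,m)=\min\{V(q_f,q_g):\ D[f\Delta g]\ge\epsilon\}.$$

For conjunctions, they showed that one agent algorithm makes $\sigma_V$ polynomially large under every $D$. We obtain such a statement for every finite class, at the price of choosing between our two algorithms according to $\epsilon$.

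**THEOREM 3.** *Let $\mathcal F$ and $m$ be as in Theorem 2. There is a constant $C_0$, depending only on $d$, such that the following holds for every $0<\epsilon<1$. Let all agents be reporters if $|\mathcal F|\ge C_0\epsilon^{-7m}$, and Gibbs agents otherwise. Then, for every distribution $D$,*

$$\sigma_V(\epsilon,m)\ge c\,\epsilon^{7m+1}.$$

*A learner that knows $D$ achieves error at most $\epsilon$ with probability at least $1-\delta$ from $C\epsilon^{-C}\log(2/\delta)$ hypotheses of this single population. The constants depend only on $d$.*

**Proof:** Let $D[f\Delta g]\ge\epsilon$.

Consider Gibbs agents first. Applying (1) to each of the two targets gives

$$2V(q_f,q_g)\ge(q_f[f]-q_f[g])+(q_g[g]-q_g[f])\ge\frac{2\epsilon}N .$$

This proves the separation bound when $N<C_0\epsilon^{-7m}$.

Now consider reporters. For each $x\in f\Delta g$, the sets $VS((x,f(x)))$ and $VS((x,g(x)))$ partition $\mathcal F$. After exchanging $f$ and $g$ if necessary, the inputs $x\in f\Delta g$ for which the first set has at least $N/2$ members have probability at least $\epsilon/2$.

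Label these inputs by $f$, and apply Lemma 1(a) to their conditional distribution with $B=\mathcal F$. We obtain a set $E$ of examples, all misclassified by $g$, that has probability at least $c\epsilon$ under the target $f$. Every $S\in E^m$ has $|VS(S)|\ge N/32$.

Put $v=N/32$. If $C_0$ is large enough, then $v\ge16\lambda^2$, $J(v)/\lambda\ge c$ and $11\lambda^3v^{-1/6}\le N^{-1/7}$. Lemma 4(b), with target $f$, gives a charge $Z$ against $g$ with $q_f[Z]\ge c\epsilon^m$. Lemma 4(a), with target $g$, gives $q_g[Z]\le N^{-1/7}$. Enlarging $C_0$ if necessary,

$$V(q_f,q_g)\ge c\epsilon^m-N^{-1/7}\ge\tfrac12c\epsilon^m .$$

It remains to bound the population size. Write $\sigma=c\epsilon^{7m+1}$ for the separation bound. Coupling the inputs shows that $V(q_f,q_h)\le mD[f\Delta h]$ for all $f$ and $h$. By (F3), $\mathcal F$ has a $\sigma/(8m)$-cover under $D$ of size $n\le C\sigma^{-d}$.

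We apply the minimum distance estimate (Yatracos, 1985; Devroye and Lugosi, 2001) to the distributions $q_h$ with $h$ in the cover. Given $n$ candidates and $O(\sigma^{-2}\log(2n/\delta))$ draws, with probability at least $1-\delta$ it selects a candidate whose variation distance from the sampled distribution is at most three times that of the best candidate, plus $\sigma/2$. The selected $h$ thus has $V(q_f,q_h)\le3\sigma/8+\sigma/2<\sigma$, and so $D[f\Delta h]<\epsilon$. □

### 5.2. Perceptrons and Networks with Discrete Weights

Consider a threshold network of fixed architecture whose parameters are specified by $b$ bits each. Its VC dimension is bounded independently of $b$, and $\log|\mathcal F|=O(b)$. Theorem 2 gives a distribution-free learner from two populations, with constant agent sample size and population size polynomial in $b$ and $1/\epsilon$. The conclusion also holds when the weights are restricted to an arbitrary subset of their possible values. For perceptrons in $\mathbb R^n$ we have $d,d^*\le n+1$, so $m=O(n^5)$. The degree of the polynomial depends on the architecture.

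## 6. Future Research

- **A Single Population.** We have not shown that Theorem 2 holds when the learner cannot tell the two kinds of agent apart. Simply mixing them breaks our proof: Gibbs agents with small version spaces can imitate charges, and reporters disturb the comparison (1).

- **Dependence on Class Size.** The factor $\log|\mathcal F|$ disappears when the learner knows $D$. We do not know whether it can be removed in the distribution-free setting, and our theorems do not cover infinite classes.

- **Agent Sample Size.** The dual dimension enters through the pigeonhole argument in Lemma 2, and it can make $m$ exponential in $d$. Do $O(d)$ examples per agent suffice?

- **Efficient Agents.** Our reporter examines the whole version space, and our learner searches the whole class. Efficient versions would require additional structure.
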